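# What the Integral in a Transition Core Buys: Kernel-Free Minimax Regret for Reinforcement Learning in RKHS

Claude

*Autonomous unpublished manuscript*

## Abstract

The transition-core model writes the transition density of a Markov decision process (MDP) as a kernel integral of an unknown function in a reproducing kernel Hilbert space (RKHS). We ask what regret this structure guarantees by itself, with no condition on the dimension, the spectrum or the action space. For horizon $H$, $T$ steps and a core of norm at most $B$, we show that the minimax regret over all bounded kernels is $\min\{T,\sqrt B\,(HT)^{3/4}\}$, up to a factor $O(\sqrt{\ln(eBH)})$. No logarithm of $T$ is lost, and there is no burn-in term. The integral is responsible for this rate. If the integral operator is raised to a power $\rho\in[0,1)$, the minimax regret is $\min\{T,(B\sqrt{HT})^{1/(1+\rho)}\sqrt{HT}\}$ up to constants depending only on $\rho$, and this is linear at $\rho=0$. The upper bound rests on an elliptical potential lemma in which a trace replaces the dimension.

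## 1 Introduction

In reinforcement learning (RL), an agent must learn the dynamics of an MDP while collecting reward from it. Regret bounds for this task usually contain a measure of size. Tabular bounds count states and actions (Azar et al., 2017), linear bounds count features (Jin et al., 2020), and kernel bounds contain an effective dimension (Yang & Wang, 2020; Yang et al., 2020). Each can become vacuous in high dimension.

To avoid this, Anonymous (n.d.), which we call the RKHS-RL paper, proposes the model

$$P(\tilde s\mid s,a)=\Big\langle \iint_{\mathcal S\times\mathcal A}\mathcal K_1\big((s,a),(x,z)\big)\,M^*((x,z),\cdot)\,dx\,dz,\ \mathcal K_2(\cdot,\tilde s)\Big\rangle_{\mathcal H_2},\tag{1}$$

with known kernels and an unknown *transition core* $M^*$. That paper states a regret bound $\tilde O(H\sqrt T)$ under a regularity condition, and asks whether the condition can be weakened. The condition forces both kernel operators to have finite rank (Section 2.2), so the dimension remains in its constants.

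The usual kernel model only places $P$ in an RKHS. Equation (1) integrates an RKHS function against the kernel once more. We ask: *does this extra integral alone remove the curse of dimensionality, and at what rate?*

It does, because the integral operator of a kernel bounded by one has trace at most one on every probability space. We determine how much regret this single fact saves.

**Contributions.**

- **Model:** We study (1) for all bounded kernels and arbitrary action spaces. We embed it in a scale $\rho\in[0,1]$, where $\rho=1$ is (1) and $\rho=0$ omits the integral.
- **Method:** We learn the core by gradient steps preconditioned with the inverse cube root of a weighted design operator. The analysis needs no covering of value functions.
- **Theory:** We prove matching upper and lower bounds in $B$, $H$ and $T$, apart from a factor $\sqrt{\ln(eBH)}$ at $\rho=1$. We also show that deleting one inequality from the regularity condition rules out $\tilde O(\sqrt T)$ regret for every algorithm.

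### 1.1 Related Literature

**Kernel RL.** The bounds of Yang & Wang (2020), Yang et al. (2020) and Chowdhury & Oliveira (2023) scale at least as $d_{\rm eff}\sqrt T$. They also need a covering number or an RKHS norm bound for value functions. For (1), the effective dimension $d_{\rm eff}$ can be of order $T^{1/3}$, so these bounds give no better than $T^{5/6}$.

Vakili (2024) asks for optimal rates in both $T$ and $H$. Hu & Simchi-Levi (2026) find the optimal exponent of $T$ for Sobolev kernels at fixed $H$, allowing unknown rewards and adversarial initial states. Their exponent tends to one as the action dimension grows.

For bandits with eigenvalue decay $i^{-\beta}$ and bounded eigenfunctions, Whitehouse et al. (2023) prove regret $\tilde O(T^{(3+\beta)/(2+2\beta)})$. At $\beta=1+2\rho$ this is our exponent of $T$. We attain it in MDPs, with no eigenfunction condition and with sharp dependence on $B$ and $H$.

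**Horizon dependence.** Finite-dimensional linear MDPs with stationary rewards and transitions can be learned in a number of episodes polylogarithmic in $H$ (Zhang et al., 2024). Our lower bound shows that this fails for (1).

**Techniques.** Several ingredients are borrowed.

- The parameter $\rho$ is a source condition, as in regression (Caponnetto & De Vito, 2007).
- Trading a bonus against online regression error follows Abe & Long (1999) and Foster & Rakhlin (2020), who obtain dimension-free $T^{3/4}$ bounds for bandits with finitely many actions.
- We use value-targeted regression (Ayoub et al., 2020), replay of past policies (Agarwal et al., 2020), inverse-width weights (He et al., 2022), and a total variance argument (Azar et al., 2017).
- Carpentier et al. (2020) prove dimension-dependent potential lemmas for fractional powers.
- The lower bound adapts the hypercube constructions of Dani et al. (2008) and Zhou et al. (2021).

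## 2 Background and Problem Set-up

Section 2.1 fixes the learning problem, Section 2.2 states the model, and Section 2.3 rewrites it for the algorithm.

### 2.1 Problem Formulation

We use the protocol of the RKHS-RL paper. An MDP $(\mathcal S,\mathcal A,P,\{r_h\},H,s_0)$ has known rewards $r_h\in[0,1]$, a fixed initial state $s_0$, and one unknown transition law $P$ for all steps. Write $\mathcal X=\mathcal S\times\mathcal A$ and $PV(x)=\mathbb E_{y\sim P(\cdot\mid x)}V(y)$. Let $V_h^\pi$, $V^*_h$ and $Q_h^*$ be the usual value functions. We assume, as is customary, that greedy actions exist and can be selected measurably.

**Definition 1.** The regret over $N$ episodes, with $T=NH$, is

$$\mathrm{Regret}(T)=\mathbb E\sum_{n=1}^N\Big(V_1^*(s_0)-\sum_{h=1}^Hr_h(s_{n,h},a_{n,h})\Big).$$

### 2.2 MDP Model with a Smoothed Transition Core

Let $\mu_1,\mu_2$ be known probability measures on $\mathcal X$ and $\mathcal S$. Let $\mathcal K_1,\mathcal K_2$ be known measurable kernels on these spaces, with diagonals at most one and separable RKHSs $\mathcal H_1,\mathcal H_2$. Finite measures and bounded kernels reduce to this case by rescaling the core. Put $\Phi_x=\mathcal K_1(\cdot,x)$ and

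$$\Gamma=\int\Phi_x\otimes\Phi_x\,d\mu_1(x),\qquad\text{where }(f\otimes g)v=\langle g,v\rangle f.$$

Then $\Gamma\succeq0$, $\operatorname{tr}\Gamma\le1$, and $(\Gamma f)(x)=\int\mathcal K_1(x,x')f(x')\,d\mu_1(x')$.

**Assumption 1.** *(Core of order $\rho$.)* For known $\rho\in[0,1]$ and $B\ge1$, there is $M^*\in\mathcal H_1\otimes\mathcal H_2$ with $\|M^*\|\le B$ such that the transition density with respect to $\mu_2$ is

$$P(y\mid x)=\langle\Gamma^\rho\Phi_x,\ M^*(\cdot,y)\rangle_{\mathcal H_1}.$$

Here $\Gamma^0=I$. By the reproducing property, the case $\rho=1$ is (1).

**Remark.** The regularity condition of the RKHS-RL paper (its Assumption 2) includes

$$c\|g\|_{L^2}\le\|T_{\mathcal K}\,g\|_{L^2}\qquad\text{for all }g\in\mathcal H_1\otimes\mathcal H_2,\tag{2}$$

where $T_{\mathcal K}$ is the integral operator of $\mathcal K_1\otimes\mathcal K_2$. Eigenfunctions with positive eigenvalues lie in the RKHS, so (2) makes each such eigenvalue at least $c$. The trace is at most one, so the rank is at most $1/c$. We do not assume (2).

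### 2.3 The Core as an Operator

Define

$$d=(B\sqrt{HT})^{\frac1{1+\rho}},\qquad L=\min\Big\{\frac2{1-\rho},\,4\ln(eBH)\Big\},\qquad\Lambda=\frac{12Ld^2}N,$$

$$\kappa=\frac{\sqrt N}{BH},\qquad D=\frac{\sqrt N}H,\qquad\tau=\frac{\sqrt\Lambda}\kappa,\qquad\eta=\frac N{H\sqrt\Lambda},\qquad\alpha=\frac1{10H}.$$

If $\Lambda>1$, our upper bound exceeds $T$ and any policy attains it. For the upper bound we therefore assume $\Lambda\le1$. Then $BH\sqrt N\le d^2\le N$, which gives $\kappa\ge1$. Also $d^{1+\rho}=\kappa(BH)^2$ gives $d\ge BH$. Hence

$$\kappa\ge1,\qquad\kappa\sqrt\Lambda\ge1.\tag{3}$$

Set $\varphi(x)=\kappa^{-1}\Gamma^\rho\Phi_x$, and define $W^*:L^2(\mu_2)\to\mathcal H_1$ by $W^*V=\kappa\int M^*(\cdot,y)V(y)\,d\mu_2(y)$. Since $\|M^*(\cdot,y)\|\le B$ for every $y$,

$$PV(x)=\langle\varphi(x),W^*V\rangle,\qquad\|\varphi(x)\|\le1/\kappa,\qquad\|W^*\|_{\rm HS}\le D,\tag{4}$$

where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Taking $V=1$ shows that $\varphi(x)\neq0$.

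## 3 RL Exploration without Regularity

The algorithm works in rounds of two episodes. The first updates the design operators, and the second updates the estimate of the core.

### 3.1 Estimating the Transition Core

In round $n$, each step $h$ has a design operator $\Sigma_{n,h}\succeq I$. Define

$$G_{n,h}=\Sigma_{n,h}^{-1/3},\qquad w_{n,h}(x)=\|G_{n,h}\varphi(x)\|,\qquad\bar w_{n,h}=\min\{w_{n,h},\tau\}.$$

If the first episode of the round visits $x_{n,1},\dots,x_{n,H}$, we set

$$\Sigma_{n+1,h}=\Sigma_{n,h}+\frac{\varphi(x_{n,h})\otimes\varphi(x_{n,h})}{\bar w_{n,h}(x_{n,h})}.\tag{5}$$

All steps share one estimate $W_n$ of $W^*$. Let $V_{n,h}$ be the current value functions. If the second episode replays an earlier policy $\pi_u$ and produces transitions $(x'_h,s'_{h+1})$, we set

$$W_{n+1}=\Pi\Big[W_n+\alpha\sum_{h=1}^H\Big(V_{n,h+1}(s'_{h+1})-\langle\varphi(x'_h),W_nV_{n,h+1}\rangle\Big)\,g_h\otimes V_{n,h+1}\Big].\tag{6}$$

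Here $g_h=G_{n,h}\varphi(x'_h)/\bar w_{u,h}(x'_h)$, and $\Pi$ projects onto the Hilbert–Schmidt ball of radius $D$.

### 3.2 Planning with a Cube-Root Bonus

We divide rewards by $H$. Starting from $V_{n,H+1}=0$, let

$$Q_{n,h}(x)=\operatorname{clip}_{[0,1]}\Big(\frac{r_h(x)}H+\langle\varphi(x),W_nV_{n,h+1}\rangle+\eta\,w_{n,h}(x)^2\Big),\qquad V_{n,h}(s)=\max_aQ_{n,h}(s,a).\tag{7}$$

**Algorithm 1: Cube-Root RL.** Initialize $W_1=0$ and $\Sigma_{1,h}=I$. For $n=1,2,\dots$, until $N$ episodes have been played:

1. Compute (7), and let $\pi_n$ be its greedy policy.
2. Play $\pi_n$ for one episode and apply (5).
3. Draw $u$ uniformly from $\{1,\dots,N\}$. If $u<n$, play $\pi_u$ for one episode and apply (6). Otherwise play $\pi_n$ again and set $W_{n+1}=W_n$.

**Remark.** Both $\Sigma_{n,h}-I$ and $W_n$ have range in the span of the observed features. The algorithm therefore uses polynomially many matrix operations and calls to three oracles: evaluation of $\langle\varphi(x),\varphi(x')\rangle$, integration over $\mathcal S$, and maximization over $\mathcal A$.

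### 3.3 Regret Bounds

**Theorem 1.** *Under Assumption 1, for all $H$ and $N$, Algorithm 1 satisfies*

$$\mathrm{Regret}(T)\le210\sqrt L\,(B\sqrt{HT})^{\frac1{1+\rho}}\sqrt{HT}.$$

**Theorem 2.** *Let $B\ge24$, $H\ge2$ and $N\ge1$. Take $\mathcal S=\mathcal A=[0,1]$ with Lebesgue measures.*

*(a) For each $\rho\in[0,1]$ there are kernels such that every algorithm, on some MDP satisfying Assumption 1, has*

$$\mathrm{Regret}(T)\ge\tfrac1{3072}\min\big\{T,\ (B\sqrt{HT})^{\frac1{1+\rho}}\sqrt{HT}\big\}.$$

*(b) For $\rho=1$ there is one pair of kernels, independent of $B$, $H$ and $N$, for which the same statement holds with the bound*

$$\tfrac1{3072}\min\big\{T,\ \sqrt B\,(HT)^{3/4}/\log_2(4N)\big\}.$$

**Corollary 1.** *For fixed $B\ge24$ and $H\ge2$, the minimax regret of model (1), in the worst case over kernels, is $\Theta(T^{3/4})$. Without the integral it is $\Theta(T)$.*

**Remark.** The instances in Theorem 2(b) satisfy every part of the regularity condition of the RKHS-RL paper except (2). Thus (2) cannot be deleted from a $\tilde O(\sqrt T)$ guarantee, even if constants may depend on the kernels. By Theorem 2(a), the regret in model (1) can also remain linear for $B^2H^2$ episodes.

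**Proof sketch.** The upper bound has three steps.

(a) Since $\operatorname{tr}\Gamma\le1$, the second-moment operator of $\Gamma\Phi_x$, under any distribution of $x$, has a cube root of trace at most one. This bounds the sum of squared widths without a dimension (Appendix A).

(b) A gradient step preconditioned by $\Sigma^{-p}$ reduces the error in the quadratic form $\Sigma^{1-p}$. The bonus must therefore use $\Sigma^{-(1-p)/2}$. At $p=1/3$ this is the preconditioner itself, so one potential controls both exploration and gradient noise.

(c) The functions $V_{n,h}$ are nearly supermartingales under every policy. Their total variance is thus of order one even in a replayed episode, which gives the dependence on $H$.

Appendix B carries out (b) and (c).

### 3.4 Hard Instances in Finite Dimension

The lower bound already arises in dimension about $d$. Let $\mathcal S_+=[0,\frac12]$, $\mathcal S_-=(\frac12,1]$, $s_0=0$ and $r_h(s,a)=\mathbf 1\{s\in\mathcal S_+\}$. Split an interval of actions of length $\omega$ into $2^m$ equal parts, labelled bijectively by $z(a)\in\{\pm1\}^m$. Put $z(a)=0$ outside this interval.

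Let $\mathcal K_2(y,y')$ be one if $y,y'$ lie in the same half, and zero otherwise. Let $\mathcal K_1$ be the inner product of the features

$$\Phi_{s,a}=\tfrac1{\sqrt2}\big(1,\,0,\,z(a)/\sqrt m\big)\ \text{ for }s\in\mathcal S_+,\qquad\Phi_{s,a}=(0,1,0)\ \text{ for }s\in\mathcal S_-.$$

For $\theta\in\{\pm1\}^m$, define the MDP $P_\theta$ as follows. The set $\mathcal S_-$ is absorbing, and the agent falls from $\mathcal S_+$ into $\mathcal S_-$ with probability

$$p_\theta(a)=\frac1{2H}\Big(1-\frac{\varepsilon\langle\theta,z(a)\rangle}m\Big),\qquad\varepsilon=\frac m{16\sqrt N}.$$

The next state is uniform within its half. Appendix C analyzes this family.

## 4 Summary

The integral in the transition-core model makes learning possible uniformly over dimensions, kernels and action spaces, at the rate $\sqrt B\,(HT)^{3/4}$. This is a worst-case rate, and particular kernels can be easier. Our bounds concern expected regret with known rewards and a fixed initial state. We leave open the factor $\sqrt{\ln(eBH)}$ at $\rho=1$ and the sharp rates for $\rho>1$.

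## References

Abe, N. and Long, P. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

Agarwal, A., Henaff, M., Kakade, S. and Sun, W. PC-PG: Policy cover directed exploration for provable policy gradient learning. *NeurIPS*, 2020.

Anonymous. Exploring the state and action space in reinforcement learning with infinite-dimensional confidence balls. Manuscript, n.d.

Ayoub, A., Jia, Z., Szepesvári, C., Wang, M. and Yang, L. Model-based reinforcement learning with value-targeted regression. *ICML*, 2020.

Azar, M., Osband, I. and Munos, R. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

Caponnetto, A. and De Vito, E. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 2007.

Carpentier, A., Vernade, C. and Abbasi-Yadkori, Y. The elliptical potential lemma revisited. arXiv:2010.10182, 2020.

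Chowdhury, S. R. and Oliveira, R. Value function approximations via kernel embeddings for no-regret reinforcement learning. *ACML*, 2023.

Dani, V., Hayes, T. and Kakade, S. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

Foster, D. and Rakhlin, A. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

He, J., Zhou, D., Zhang, T. and Gu, Q. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.

Hu, H. and Simchi-Levi, D. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

Jin, C., Yang, Z., Wang, Z. and Jordan, M. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

Vakili, S. Open problem: Order optimal regret bounds for kernel-based reinforcement learning. *COLT*, 2024.

Whitehouse, J., Wu, Z. S. and Ramdas, A. On the sublinear regret of GP-UCB. *NeurIPS*, 2023.

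Yang, L. and Wang, M. Reinforcement learning in feature space: Matrix bandit, kernels, and regret bound. *ICML*, 2020.

Yang, Z., Jin, C., Wang, Z., Wang, M. and Jordan, M. On function approximation in reinforcement learning: Optimism in the face of large state spaces. arXiv:2011.04622, 2020.

Zhang, Z., Lee, J., Chen, Y. and Du, S. Horizon-free regret for linear Markov decision processes. *ICLR*, 2024.

Zhou, D., Gu, Q. and Szepesvári, C. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*, 2021.

## A A Dimension-Free Potential Lemma

We use the Löwner–Heinz inequality: if $I\preceq X\preceq Y$, then $Y^{-2/3}\preceq X^{-2/3}$. It shows that $G_{n,h}^2$ and $w_{n,h}(x)$ are nonincreasing in $n$. By (3) and (4), every width satisfies

$$w\le\frac1\kappa,\qquad\frac{w^2}{\bar w}=\max\Big\{w,\frac{w^2}\tau\Big\}\le1,\qquad\frac{w^2}{\bar w^2}\le1+\frac{\kappa^2w^2}\Lambda.\tag{8}$$

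**Lemma 1.** *For each $h$ and every sequence $x_{1,h},\dots,x_{N,h}$, the recursion (5) gives $\sum_{n=1}^Nw_{n,h}(x_{n,h})^2\le\Lambda$.*

*Proof.* Drop $h$, and write $\varphi_n,w_n,\bar w_n$ for the values at $x_n$. Since $\|\Sigma_n^{-1/2}\varphi_n\|^2/\bar w_n\le w_n^2/\bar w_n\le1$, we have $\Sigma_{n+1}\preceq2\Sigma_n$.

*Step 1: a bound for every subsequence.* Fix a set $J$ of $m\ge1$ indices and let $t=\min_{n\in J}\bar w_n$. Put

$$\Sigma^J_n=I+\sum_{u\in J,\,u<n}\varphi_u\otimes\varphi_u/\bar w_u,\qquad X=\Sigma^J_{N+1}-I.$$

The function $F(\Sigma)=\operatorname{tr}(\Sigma^{1/3}-I)$ is concave, and $\Sigma^J_{n+1}\preceq2\Sigma_n$. So for $n\in J$,

$$F(\Sigma_{n+1}^J)-F(\Sigma_n^J)\ge\frac{\langle\varphi_n,(\Sigma^J_{n+1})^{-2/3}\varphi_n\rangle}{3\bar w_n}\ge\frac{2^{-2/3}w_n^2}{3\bar w_n}\ge\frac{w_n^2}{5\bar w_n}.$$

Let $q=1/(1+2\rho)\in[\frac13,1]$. For $x\ge0$ we have $(1+x)^{1/3}-1\le\min\{x,x^{1/3}\}\le x^q$. Summing over $J$ gives $\sum_Jw_n^2/\bar w_n\le5\operatorname{tr}X^q$.

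Now $X=\kappa^{-2}\Gamma^\rho C\Gamma^\rho$, where $C=\sum_J\Phi_{x_n}\otimes\Phi_{x_n}/\bar w_n$ has trace at most $m/t$. Work in an eigenbasis of $\Gamma$, with eigenvalues $\gamma_i$. Since $2\rho q=1-q$, the inequalities of Jensen and Hölder give

$$\operatorname{tr}X^q\le\sum_iX_{ii}^q=\kappa^{-2q}\sum_i\gamma_i^{1-q}C_{ii}^q\le\kappa^{-2q}(\operatorname{tr}\Gamma)^{1-q}(m/t)^q.$$

Define $t_m$ by $t_m^{1+q}=5\kappa^{-2q}m^{q-1}$. As $w_n^2/\bar w_n\ge t$ on $J$, we have shown

$$mt\le\sum_{n\in J}\frac{w_n^2}{\bar w_n}\le m\,t_m^{1+q}\,t^{-q},\qquad\text{and hence}\quad t\le t_m.\tag{9}$$

With $a=2\rho/(1+\rho)$, the definitions in Section 2.3 and $5^{3/2}<12$ give

$$t_m^2\le12\,\kappa^{-2/(1+\rho)}m^{-a}=\frac\Lambda L\,N^{a-1}m^{-a}\le\frac\Lambda{Lm}.\tag{10}$$

*Step 2: large widths.* If $J=\{n:w_n>\tau\}$ is nonempty, then $\bar w_n=t=\tau$ on $J$. By (9) and (10),

$$\sum_Jw_n^2\le m\,t_m^{1+q}\tau^{1-q}\le m\,t_m^2\le\Lambda/L.$$

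*Step 3: the other widths.* By (9), the $m$-th largest $\bar w_n$ is at most $t_m$. Therefore

$$\sum_nw_n^2\le\frac\Lambda L+\sum_{m=1}^N\min\{\tau^2,t_m^2\}.$$

If $L=2/(1-\rho)$, then (10) bounds this by $\frac\Lambda L\big(1+\frac1{1-a}\big)=\Lambda$. If $L=4\ln(eBH)$, we use $N/\kappa^2=B^2H^2$ to bound it by

$$\frac\Lambda L\Big(1+\int_0^N\min\Big\{\frac L{\kappa^2},\frac1x\Big\}dx\Big)=\frac\Lambda L\big(2+\ln(LB^2H^2)\big)=\frac\Lambda L\Big(\frac L2+\ln L\Big)\le\Lambda.\qquad\square$$

## B Proof of Theorem 1

We analyze $N$ full rounds, that is, $2N$ episodes. This suffices because every episode has nonnegative expected regret.

Let $\mathcal F_n$ be the history before round $n$. It determines $W_n$, $\Sigma_{n,h}$, $V_{n,h}$ and $\pi_n$. Let $\nu_{u,h}$ be the law of the $h$-th state–action pair under $\pi_u$. Lemma 1 gives

$$\mathbb E\sum_{u=1}^N\int w_{u,h}^2\,d\nu_{u,h}\le\Lambda.\tag{11}$$

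All expectations below are finite, because $\|\varphi\|^2/\bar w\le1/\tau+\|\Sigma\|^{1/3}$ bounds the design operators inductively. Define

$$\delta_{n,h}=(W_n-W^*)V_{n,h+1},\qquad e_{n,h}=\|\Sigma_{n,h}^{1/3}\delta_{n,h}\|^2.$$

Since $\|V_{n,h+1}\|_{L^2}\le1$,

$$\|\delta_{n,h}\|\le2D,\qquad|\langle\varphi(x),\delta_{n,h}\rangle|\le w_{n,h}(x)\sqrt{e_{n,h}}.\tag{12}$$

### B.1 The design represents the replayed policies

Fix $h$ and drop it from the notation. Set

$$Z_n=\sum_{u<n}\int\frac{\varphi\otimes\varphi}{\bar w_u}\,d\nu_u-(\Sigma_n-I),\qquad Z'_n=\sum_{u<n}\Big(\int\varphi\otimes\varphi\,d\nu_u-\varphi(x_u)\otimes\varphi(x_u)\Big).$$

**Lemma 2.** *Let $\zeta_n=\|G_nZ_nG_n\|_{\rm HS}$ and $\zeta_n'=\|Z_n'G_n\|_{\rm HS}$. For $n\le N$, we have $\mathbb E\zeta_n^2\le2$ and $\mathbb E(\zeta_n')^2\le1$.*

*Proof.* The operator $U=G_{n+1}G_n^{-1}$ is a contraction, because $G_{n+1}^2\preceq G_n^2$. Also $G_{n+1}=UG_n=G_nU^*$. Hence $\zeta_{n+1}\le\|G_nZ_{n+1}G_n\|_{\rm HS}$.

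The increment $Z_{n+1}-Z_n$ is centered given $\mathcal F_n$. Bounding its variance by a second moment gives

$$\mathbb E\zeta_{n+1}^2\le\mathbb E\zeta_n^2+\mathbb E\frac{w_n(x_n)^4}{\bar w_n(x_n)^2}\le\mathbb E\zeta_n^2+\Big(1+\frac1\Lambda\Big)\mathbb Ew_n(x_n)^2,$$

where we used (8). By Lemma 1, $\mathbb E\zeta_n^2\le\Lambda+1\le2$. For $\zeta'$, the same argument gives increments at most $\mathbb E[\|\varphi(x_n)\|^2w_n(x_n)^2]$, and these sum to at most one. $\square$

### B.2 Approximate optimism and total variance

**Lemma 3.** *(a) The gap $\Delta_n=(V_1^*(s_0)-V_1^{\pi_n}(s_0))/H$ satisfies*

$$\Delta_n\le\sum_h\Big(2\eta\int w_{n,h}^2\,d\nu_{n,h}+\frac{e_{n,h}}{2\eta}\Big).$$

*(b) Along a fresh episode of any policy, the noises $\epsilon_h=V_{n,h+1}(s_{h+1})-PV_{n,h+1}(x_h)$ satisfy*

$$\mathbb E\Big[\sum_h\epsilon_h^2\,\Big|\,\mathcal F_n\Big]\le1+\frac H{2N}\sum_he_{n,h}.$$

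*Proof.* Condition on $\mathcal F_n$, drop $n$, and let $\xi_h=e_h/(4\eta)$. By (12), $|\langle\varphi,\delta_h\rangle|\le\eta w_h^2+\xi_h$. With (4) and (7), this gives

$$\min\Big\{1,\frac{r_h}H+PV_{h+1}\Big\}-\xi_h\ \le\ Q_h\ \le\ \frac{r_h}H+PV_{h+1}+2\eta w_h^2+\xi_h.\tag{13}$$

The left inequality and backward induction give $V_h\ge V_h^*/H-\sum_{k\ge h}\xi_k$. Unrolling the right inequality along $\pi_n$ gives

$$V_1(s_0)-V_1^{\pi_n}(s_0)/H\le\sum_h\Big(2\eta\int w_h^2\,d\nu_{n,h}+\xi_h\Big).$$

Together these prove (a).

For (b), let $Y_h=1-V_h\in[0,1]$. By (13), $Y_h(s)\le PY_{h+1}(s,a)+\xi_h$ for every action $a$. So $Y_h(s)^2-(PY_{h+1}(s,a))^2\le2\xi_h$, and telescoping gives

$$\sum_h\mathbb E\epsilon_h^2=\sum_h\mathbb E\big[Y_{h+1}(s_{h+1})^2-(PY_{h+1}(x_h))^2\big]\le1+2\sum_h\xi_h.$$

Finally, $1/\eta\le H/N$. $\square$

### B.3 The estimation error

**Lemma 4.** *Let $E_n=\sum_h\mathbb Ee_{n,h}$ and $\mathcal E=\sum_{n\le N}E_n$. Then $\mathcal E\le36N^2/H$.*

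*Proof.* Before projection, the step in (6) is $\alpha(U_1-U_2)$, where

$$U_1=\sum_h\epsilon_h\,g_h\otimes V_{n,h+1},\qquad U_2=\sum_h\langle\varphi(x_h'),\delta_{n,h}\rangle\,g_h\otimes V_{n,h+1}.$$

Here $\epsilon_h$ is the noise of the replayed episode. Set $U_1=U_2=0$ when $u\ge n$. Let $b_n=\mathbb E\|W_n-W^*\|_{\rm HS}^2$. The projection does not increase the distance to $W^*$, and $U_1$ is centered given $\mathcal F_n$. Thus

$$b_{n+1}-b_n\le-2\alpha\,\mathbb E\langle W_n-W^*,U_2\rangle_{\rm HS}+2\alpha^2\,\mathbb E\|U_1\|_{\rm HS}^2+2\alpha^2\,\mathbb E\|U_2\|_{\rm HS}^2.\tag{14}$$

By (8) and $w_{n,h}\le w_{u,h}$,

$$\|g_h\|^2\le1+\kappa^2w_{u,h}(x_h')^2/\Lambda.\tag{15}$$

We bound the three terms of (14), omitting the indices $(n,h)$ where they are clear.

*Drift.* Given $\mathcal F_n$, step $h$ contributes $\frac1N\langle\delta,G(\Sigma-I+Z)\delta\rangle$ to the expected inner product. We have $\langle\delta,G\Sigma\delta\rangle=e$, $G\preceq I$ and $GZ\delta=(GZG)\Sigma^{1/3}\delta$. Hence

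$$\langle\delta,G(\Sigma-I+Z)\delta\rangle\ge e-4D^2-2D\zeta\sqrt e\ge\tfrac34e-4D^2(1+\zeta^2).$$

By Lemma 2,

$$\mathbb E\langle W_n-W^*,U_2\rangle_{\rm HS}\ge\frac1N\Big(\frac34E_n-12HD^2\Big).$$

*Noise.* The summands of $U_1$ are martingale differences, and $|\epsilon_h|\le1$. By (15), Lemma 3(b) and (11),

$$\mathbb E\|U_1\|_{\rm HS}^2\le1+\frac H{2N}E_n+\frac{H\kappa^2}N\le2+\frac H{2N}E_n,$$

since $H\kappa^2/N=1/(B^2H)$.

*Squared drift.* By Cauchy–Schwarz, (15) and $\kappa|\langle\varphi,\delta\rangle|\le2D$,

$$\mathbb E\|U_2\|_{\rm HS}^2\le\frac HN\sum_h\mathbb E\sum_{u<n}\int\Big(\langle\varphi,\delta\rangle^2+\frac{4D^2w_{u,h}^2}\Lambda\Big)d\nu_{u,h}.$$

By (12), the monotonicity of the widths and Lemma 1,

$$\sum_{u<n}\int\langle\varphi,\delta\rangle^2d\nu_{u,h}=\sum_{u<n}\langle\varphi(x_{u,h}),\delta\rangle^2+\langle\delta,Z'\delta\rangle\le\Lambda e+2D\zeta'\sqrt e\le2e+D^2(\zeta')^2.$$

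Lemma 2 and (11) now give $\mathbb E\|U_2\|_{\rm HS}^2\le\frac HN(2E_n+5HD^2)$.

*Summation.* Insert the three bounds in (14) and sum over $n$. Since $b_1\le D^2$ and $b_{N+1}\ge0$,

$$\Big(\frac{3\alpha}2-5\alpha^2H\Big)\frac{\mathcal E}N\le D^2+24\alpha HD^2+4\alpha^2N+10\alpha^2H^2D^2.$$

With $\alpha=1/(10H)$ and $N=H^2D^2$, this reads $\alpha\mathcal E/N\le3.54D^2$. Hence $\mathcal E\le36N^2/H$. $\square$

### B.4 Conclusion

Lemma 3(a), (11) and Lemma 4 give

$$\sum_n\mathbb E\Delta_n\le2\eta H\Lambda+\frac{\mathcal E}{2\eta}\le20N\sqrt\Lambda.$$

The policy $\pi_n$ is played in the first episode of round $n$. It may be played once more in that round, and it is played with probability $1/N$ in each later round. These draws are independent of $\mathcal F_n$, so given $\mathcal F_n$ it is played at most three times in expectation. Therefore

$$\mathrm{Regret}(T)\le60HN\sqrt\Lambda=60\sqrt{12L}\,d\,\sqrt{HT}\le210\sqrt L\,d\,\sqrt{HT}.\qquad\square$$

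## C Proof of Theorem 2

**Lemma 5.** *Suppose $m\le\sqrt N$ and $m^{1+\rho}\le\omega BH\sqrt N$. Then every $P_\theta$ of Section 3.4 satisfies Assumption 1. Every algorithm has regret at least $m\sqrt{HT}/1536$ for some $\theta$.*

*Proof.* *The core.* In the given coordinates, $\Gamma=\operatorname{diag}(\frac14,\frac12,\frac\omega{4m}I_m)$. A core is an $(m+2)\times2$ matrix with columns indexed by $\mathcal S_+,\mathcal S_-$, and its norm is the Frobenius norm. The required densities are $(2-2p_\theta,2p_\theta)$ from $\mathcal S_+$ and $(0,2)$ from $\mathcal S_-$. They are produced by the rows

$$4^\rho\sqrt2\,\Big(2-\frac1H,\frac1H\Big),\qquad2^\rho(0,2),\qquad\Big(\frac{4m}\omega\Big)^\rho\frac{\sqrt{2m}\,\varepsilon\theta_i}{Hm}\,(1,-1)\quad(i\le m).$$

The first two rows have joint norm at most $12$. The others have joint norm

$$2\Big(\frac{4m}\omega\Big)^\rho\frac\varepsilon H\le\frac{m^{1+\rho}}{2\omega H\sqrt N}\le\frac B2.$$

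Since $B\ge24$, the core has norm at most $B$.

*Indistinguishability.* Since $\varepsilon\le1/16$, all falling probabilities lie in $[\frac1{4H},\frac3{4H}]$. Let $\theta'$ be $\theta$ with coordinate $i$ flipped. Then $|p_\theta-p_{\theta'}|\le\varepsilon/(Hm)$. The chain rule and the Bernoulli bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ give, for the laws of the whole interaction,

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le NH\cdot8H\Big(\frac\varepsilon{Hm}\Big)^2=\frac1{32}.$$

By Pinsker's inequality, their total variation distance is at most $1/8$.

Fix an episode $n$ and a step $h\le H/2$. Let $A_{\theta,i}$ be the event that $s_{n,h}\in\mathcal S_+$ and $\theta_iz_i(a_{n,h})\le0$. The union of $A_{\theta,i}$ and $A_{\theta',i}$ is $\{s_{n,h}\in\mathcal S_+\}$, which has probability at least $5/8$. Hence

$$\mathbb P_\theta(A_{\theta,i})+\mathbb P_{\theta'}(A_{\theta',i})\ge\tfrac58-\tfrac18=\tfrac12.$$

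So $\mathbb P_\theta(A_{\theta,i})$ is at least $1/4$ on average over $\theta$.

*Regret.* An optimal action has $z(a)=\theta$ and falls with probability $p^*\le1/(2H)$. For $h\le H/2$, the value $V_{h+1}^*$ on $\mathcal S_+$ is therefore at least $(H-h)(1-Hp^*)\ge H/4$. For $s\in\mathcal S_+$ it follows that

$$V_h^*(s)-Q_h^*(s,a)\ge\frac H4\big(p_\theta(a)-p^*\big)=\frac\varepsilon{8m}\sum_i\big(1-\theta_iz_i(a)\big)\ge\frac\varepsilon{8m}\sum_i\mathbf 1\{\theta_iz_i(a)\le0\}.$$

The regret is the expected sum of the nonnegative gaps $V_h^*-Q_h^*$. Its average over $\theta$ is thus at least

$$N\Big\lfloor\frac H2\Big\rfloor\frac\varepsilon{32}\ge\frac{NH\varepsilon}{96}=\frac{m\sqrt{HT}}{1536}.\qquad\square$$

*Proof of Theorem 2(a).* Apply Lemma 5 with $\omega=1$ and $m=\lfloor\min\{d,\sqrt N\}\rfloor\ge\frac12\min\{d,\sqrt N\}$, noting that $\sqrt N\sqrt{HT}=T$. $\square$

*Proof of Theorem 2(b).* For each $k\ge1$, take the action interval $(\frac1{k+1},\frac1k]$, of length $\omega_k=\frac1{k(k+1)}$. Give it labels $z^{(k)}$ in dimension $m_k=2^{k-1}$. In the feature map, replace $z/\sqrt m$ by the concatenation of all the $z^{(k)}/\sqrt{m_k}$.

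At most one block is nonzero at each action, so the kernel is still bounded by one. The operator $\Gamma$ remains diagonal, with blocks $\frac{\omega_k}{4m_k}I$. Lemma 5 therefore applies to each block, with zero rows of the core in all other blocks.

Let $\ell=\log_2(4N)$ and $y=\min\{d/\ell,\sqrt N\}$. Since $d=\sqrt{BH}\,N^{1/4}\ge6N^{1/4}\ge\ell$, we have $y\ge1$. Take the largest $k$ with $m_k\le y$. Then $m_k\ge y/2$ and $k+1\le\ell$, so

$$m_k^2\le d^2/\ell^2\le\omega_kBH\sqrt N.$$

Lemma 5 gives regret at least $y\sqrt{HT}/3072$, as claimed. $\square$

Finally, we verify the remark after Corollary 1. Both kernels are bounded by one, and $\|M^*\|_{L^2}\le B$. Each $\mathcal K_1(\cdot,x)$ has integral at least $1/4$, so its $L^2$ norm lies in $[\frac14,1]$. The integral operator of $\mathcal K_2$ acts on $\mathcal H_2$ as multiplication by $1/2$. These facts give every inequality in Assumption 2 of the RKHS-RL paper other than (2).
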